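# Horizon-free potentials for adversarial bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicitly normalized forecaster of Audibert and Bubeck (2009) has regret of order $\sqrt{nK}$ when its potential is tuned to the horizon $n$. We study what remains when one potential must serve all horizons, which amounts to mirror descent with a constant step size. Against adaptive opponents the regret is then linear. Against oblivious opponents it need not be. For any fixed $K$, the unmodified forecaster with potential $(-x)^{-1/5}$ has regret $O(n^{4/5})$, although it would have linear regret if it were shown all the rewards. No potential achieves $o(n^\gamma)$, where $\gamma=(\sqrt5-1)/2$. We attain $O(n^\gamma)$ for any fixed $K$ against oblivious opponents that give the same arm the highest mean in every round. For $K=2$, with rewards rounded to random signs, we attain $n^{\gamma+o(1)}$ against all oblivious opponents.

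## 1 Introduction

A bandit game has $K\ge2$ arms. In round $t$ an opponent selects rewards $g_t\in[0,1]^K$, while the player draws an arm $I_t$ from a distribution $p_t$ and observes only $g_{I_t,t}$. The regret after $n$ rounds is
$$R_n=\max_i\ \mathbb E\sum_{t=1}^n(g_{i,t}-g_{I_t,t}).$$
An *adaptive* opponent may use $I_1,\dots,I_{t-1}$ to select $g_t$. An *oblivious* opponent draws $g_1,g_2,\dots$ independently from laws fixed in advance, which covers all deterministic sequences. An oblivious opponent has a *dominant arm* if one arm has the largest expected reward in every round. Every stochastic bandit is of this kind.

We call *potential* a continuous, strictly increasing function $\psi:(-\infty,0)\to(0,\infty)$ with $\psi(-\infty)<1/K$ and $\psi(0^-)\ge1$. For $x\in\mathbb R^K$, the equation $\sum_i\psi(x_i-C)=1$ has a unique solution $C(x)$. It is nondecreasing in each coordinate and satisfies
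$$\max_i x_i<C(x)\le\max_i x_i+c_\psi,\qquad c_\psi=-\psi^{-1}(1/K).\tag{1}$$

> **INF (Implicitly Normalized Forecaster).** Start from the scores $\tilde G_0=0$. In round $t$:
>
> 1. Draw $I_t$ with probabilities $p_{i,t}=\psi(\tilde G_{i,t-1}-C(\tilde G_{t-1}))$.
> 2. In the *plain* version, let $Y_t=g_{I_t,t}$. In the *centered* version, let $Y_t=1$ with probability $g_{I_t,t}$, and $Y_t=-1$ otherwise.
> 3. Set $\tilde g_{i,t}=Y_t\mathbb 1_{I_t=i}/p_{i,t}$ and $\tilde G_t=\tilde G_{t-1}+\tilde g_t$.

*Figure 1: The plain version is the policy of Audibert and Bubeck (2009). The centered version combines a shift of the rewards, as in Zimmert and Lattimore (2019), with randomized rounding, as in Agrawal and Goyal (2012).*

**Theorem 1 (Audibert and Bubeck, 2009)** *For each $n\ge K$ there is a potential, depending on $n$ and $K$, with which plain INF has $R_n\le100\sqrt{nK}$ against all adaptive opponents.*

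Their potentials have the form $\alpha(-x)^{-q}+\beta$ with $q>1$. For an unknown horizon they suggest the doubling trick. Zimmert and Seldin (2021) obtain $O(\sqrt{nK})$ at all horizons by decreasing the learning rate. Both remedies change the potential as time passes.

We ask how far Theorem 1 can be extended to all horizons with a single $\psi$. The policy is then mirror descent with a constant step (Audibert et al., 2014). It has no clock: $p_t$ determines the scores up to a common shift, and $p_{t+1}$ is a fixed function of $(p_t,I_t,Y_t)$.

With full information, noise injected in every round is known to replace a learning rate schedule (Devroye et al., 2013; van Erven et al., 2014). This is the closest idea to ours. Here the noise comes from importance sampling, and its size depends on a state that the opponent can steer. Constant steps have also been studied for softmax gradient ascent in stochastic bandits (Mei et al., 2024; Baudry et al., 2025). We know of no earlier sublinear worst-case bound for bandit mirror descent with a horizon-free constant step.

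**Outline and contributions.** Put $\gamma=(\sqrt5-1)/2\approx0.618$. Section 2 shows that every fixed potential has linear regret against an adaptive opponent, and that none has regret $o(n^\gamma)$ against oblivious ones. Section 3 uses exponents $q<1$ to obtain, for every $K$, regret $O(n^{4/5})$ against oblivious opponents and $O(n^\gamma)$ when there is a dominant arm. Section 4 shows that $\gamma$ is the optimal exponent against all oblivious opponents for centered INF with two arms.

The notation $\lesssim$ hides constants depending on $K$, $\psi$ and any fixed exponents, but never on $n$ or on the opponent.

## 2 The lower bounds: linear and $n^\gamma$ regret

We begin with the reason a constant step is expected to fail.

**Theorem 2** *Fix any potential. For either version of INF, some adaptive opponent forces $R_n\gtrsim n$ for all $n\ge2$. If $\tilde g_t$ is replaced by the true vector $g_t$, a deterministic sequence does the same.*

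**Proof:** By continuity and strict monotonicity, there is $c\in(0,1/2)$ such that $\psi(u)+\psi(u+1)\le1$ implies $\psi(u)\le1/2-c$.

Let the opponent pay 1 to whichever of arms 1 and 2 has the lower score (arm 1 in a tie), and 0 to all other arms. The rewards are binary, so the scores are functions of the past draws. Let $\pi_t\le1/2$ be the probability of the paid arm. Arms 1 and 2 earn $n$ in total, so $R_n\ge\mathbb E\sum_t(1/2-\pi_t)$.

If the two scores differ by at least 1, then $\pi_t\le1/2-c$. Otherwise, either $\pi_t\le1/4$, or the paid arm is drawn with probability above $1/4$. Such a draw raises its score by at least 2, which gives $\pi_{t+1}\le1/2-c$. Each pair of consecutive rounds therefore costs at least $c/4$.

With true rewards, this opponent simply alternates between arms 1 and 2, and every second round costs at least $c$. ∎

For the oblivious case, let $O_m$ be the following deterministic opponent. All arms pay 1 during the first $m$ rounds. Afterwards arm 1 pays 1 and the others pay 0. Arm 1 is dominant.

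**Theorem 3** *Fix any potential, either version of INF, and $q\in(0,1)$. If $R_n=O(n^{1-q})$ against $O_0$, then for all large $n$,*
$$\max_{m\le n}R_n(O_m)\gtrsim n^{1/(2-q)}.$$
*In particular, every potential satisfies $\limsup_n n^{-\gamma}\max_{m\le n}R_n(O_m)>0$.*

**Proof:** Small regret against $O_0$ forces the probability of an arm trailing by $x$ to be $O(x^{-q})$. Its estimated reward then has variance at least of order $x^q$. While all arms pay the same, this noise separates the scores by $n^{1/(2-q)}$, and arm 1 later has to make up the deficit. Appendix A gives the details.

For the last assertion take $q=1-\gamma$, so that $1-q=1/(2-q)=\gamma$. If the hypothesis fails for this $q$, then $O_0$ alone makes the limit superior infinite. ∎

## 3 The $K$-armed case

From now on we use
$$\psi_q(x)=(-x)^{-q},\qquad 0<q<1.$$
These potentials satisfy the general condition (3) of Audibert and Bubeck (2009). Write $d_{i,t}=C(\tilde G_t)-\tilde G_{i,t}$, so that $p_{i,t+1}=d_{i,t}^{-q}$ and $d_{i,t}\ge1$.

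Against an oblivious opponent, the conditional mean $\mu_{i,t}$ of $\tilde g_{i,t}$ is deterministic. It equals $\mathbb Eg_{i,t}$ in the plain version and $2\mathbb Eg_{i,t}-1$ in the centered one. Thus $M_{i,t}=\tilde G_{i,t}-\sum_{s\le t}\mu_{i,s}$ is a martingale. Both $|\tilde g_{i,t}|$ and its conditional second moment are at most $d_{i,t-1}^q$.

**Lemma 4** *For either version of INF with potential $\psi_q$ and any oblivious opponent, $\mathbb EM_{i,n}^2\lesssim n^{1+q}$ and*
$$R_n\lesssim n^{1-q}+\sum_{t=1}^n\sum_{i\ne j}\mathbb E\,\frac{\tilde g_{i,t}^2}{\max(d_{i,t-1},d_{j,t-1})^{1+q}}.\tag{2}$$

**Proof:** See Appendix B. ∎

The sum in (2) is large only when two scores are often close to the top. An adaptive opponent can keep them there. The next result shows that an oblivious opponent cannot.

**Theorem 5** *Plain INF with potential $\psi_q$ satisfies, for all $n$ and all oblivious opponents,*
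$$R_n\lesssim n^{1-q}+n^{(3+q)/4}.$$
*For $q=1/5$ this is $O(n^{4/5})$.*

**Proof:** We run two independent copies of the game and subtract their scores. The drift chosen by the opponent cancels and leaves a martingale. If near ties were frequent, they would often occur in both copies at once, and this martingale would spend too long near zero. See Appendix C. ∎

**Theorem 6** *Either version of INF with potential $\psi_q$ satisfies, for all $n$ and all oblivious opponents with a dominant arm,*
$$R_n\lesssim n^{1-q}+n^{1/(2-q)}.$$
*For $q=1-\gamma$ this is $O(n^\gamma)$, which matches Theorem 3.*

**Proof:** Once the expected deficit of an arm exceeds $n^{1/(2-q)}$, it dominates the noise. See Appendix D. ∎

**Remark 1** By Theorems 2 and 5, the same update rule has sublinear regret on every reward sequence under bandit feedback, and linear regret on some sequence under full information.

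## 4 The two-armed case

With two arms and centered rewards, the exponent $\gamma$ is attained without any assumption on the oblivious opponent.

**Theorem 7** *Let $K=2$ and $\varepsilon>0$. Centered INF with potential $\psi_q$ satisfies, for all $n$ and all oblivious opponents,*
$$R_n\lesssim n^{1-q}+n^{1/(2-q)+\varepsilon}.$$
*The single potential $\psi_{1-\gamma}$ therefore has worst-case regret at most $n^{\gamma+o(1)}$.*

The theorem rests on an anti-concentration bound for $X_t=\tilde G_{1,t}-\tilde G_{2,t}$.

**Lemma 8** *In the setting of Theorem 7, for all $n\ge1$ and $\rho\ge1$,*
$$\mathbb P(|X_n|\le\rho)\lesssim n^\varepsilon\big(\rho\,n^{-1/(2-q)}\big)^{1-q}.$$

**Proof:** The increments of $X$ have a deterministic mean and variance close to $|X|^q$. On the Fourier side, multiplication by $-|x|^q$ is the generator of a stable process, so the noise averages the characteristic function of $X$. The drift only multiplies it by a phase. Taking moduli thus removes the opponent, as Kato's (1972) inequality removes a magnetic field. The approximation is accurate only over a limited range of scales, so we apply it along a chain of scales. See Appendix E. ∎

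**Proof of Theorem 7:** Since $\max(d_{1,t},d_{2,t})\ge1+|X_t|$, round $t+1$ contributes at most $2\,\mathbb E(1+|X_t|)^{-1}$ to (2). Summing Lemma 8 over dyadic $\rho$ bounds this by a constant times $t^{\varepsilon-(1-q)/(2-q)}$ for $t\ge1$. Now sum over $t$. ∎

**Remark 2** Centering makes the variance an even function of $X$, which is what gives the averaging property. This symmetry is lost in the plain version and for $K\ge3$. For plain INF against all oblivious opponents, we prove only that the best exponent lies in $[\gamma,4/5]$.

Table 1 collects the results.

| Opponents | Arms and version | Lower bound, every $\psi$ | Upper bound, suitable $\psi_q$ |
|---|---|---|---|
| Oblivious with a dominant arm | any $K$, either | $n^\gamma$ | $n^\gamma$ |
| Oblivious | $K=2$, centered | $n^\gamma$ | $n^{\gamma+o(1)}$ |
| Oblivious | any $K$, plain | $n^\gamma$ | $n^{4/5}$ |
| Adaptive | any $K$, either | $n$ | $n$ |

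*Table 1: Worst-case regret of INF with one potential for all horizons, up to constants. The lower bounds $n^\gamma$ hold for infinitely many $n$.*

## A Proof of Theorem 3

Write $Z_t=\tilde G_{1,t}-\tilde G_{2,t}$.

**First step: The tail of $\psi$.** Against $O_0$, arm 1 always leads and $\mathbb EZ_t\le2t$. Markov's inequality and (1) give $R_n\ge\frac n2\psi(-4n-c_\psi)$. By the hypothesis and monotonicity, there is $B$ such that
$$\min(1,\psi(-x))\le Bx^{-q}\quad\text{for all }x>0.\tag{3}$$

**Second step: The scores separate.** Suppose that all arms pay 1. The two versions then coincide, and $Z$ is a martingale. Call $\max_i\tilde G_{i,t}-\min_i\tilde G_{i,t}$ the spread. For $\rho\ge1$, let $\sigma$ be the first $t\ge0$ at which the spread is at least $\rho$ or $\min_ip_{i,t+1}\le1/(2\rho)$. Then $|Z_{t\wedge\sigma}|\le3\rho$.

Define $f$ by $f''(z)=(1+|z|)^{-q}$ and $f(0)=f'(0)=0$. Let $1/\xi$ be the probability of the lower-scored of arms 1 and 2. By (3), $\xi\ge\max(1,|Z_t|^q/B)$. Drawing this arm moves $Z$ by $\xi$. By convexity, the conditional expected increment of $f(Z)$ is at least
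$$\frac1\xi\cdot\frac{\xi^2}{2(1+|Z_t|+\xi)^q}\ge\frac1{2(2+B)}.$$
Hence $\mathbb E\sigma\lesssim\rho^{2-q}$. Take $m=\lfloor n/(K+1)\rfloor$ and $\rho=cm^{1/(2-q)}$, with $c$ so small that $\mathbb P(\sigma\le m/2)\ge1/2$.

The spread reaches $\rho$ by time $\sigma+\lceil K\rho\rceil$. Indeed, suppose it does not, and let $j$ be the lowest arm at time $\sigma$. Its probability stays at most $1/(2\rho)$ until it is drawn. If it is drawn, it gains at least $2\rho$ and leads by more than $\rho$. If it is not, the other arms gain at least $K\rho$ in total, and one of them exceeds it by $\rho$. Both cases contradict the supposition.

For large $n$ we have $\lceil K\rho\rceil\le m/2$. Let $D_t=\max_j\tilde G_{j,t}-\tilde G_{1,t}$, and let $\sigma_1$ be the first time that $D_t\ge\rho$. By symmetry between the arms, $\mathbb P(\sigma_1\le m)\ge1/(2K)$.

**Third step: The deficit persists.** If $j_t$ is a leader at time $t-1$, then $D_t-D_{t-1}\ge\tilde g_{j_t,t}-\tilde g_{1,t}$. For $t\le m$ the right side has conditional mean zero. It is at most $K$, because $p_{j_t,t}\ge1/K$. On $\{\sigma_1\le m\}$ it follows that
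$$\min(D_m,\rho+Km)\ge\rho+\sum_{\sigma_1<t\le m}(\tilde g_{j_t,t}-\tilde g_{1,t}).$$
Taking expectations gives $\mathbb E\min(D_m,2Km)\ge\rho/(2K)$.

**Fourth step: The deficit is paid for.** Against $O_m$, at least $Km$ rounds follow time $m$. Condition on the first $m$ rounds, and suppose $D_m>0$ with leader $j$. From then on $\tilde G_1-\tilde G_j$ is nondecreasing, with mean increments at most 2. After $s\le D_m/4$ rounds, with probability at least $1/2$, arm 1 has not passed arm $j$ and so has probability at most $1/2$. Each of the corresponding rounds costs at least $1/4$. Therefore
$$R_n(O_m)\ge\tfrac1{16}\mathbb E\min(D_m,4Km)\ge\frac{\rho}{32K}.\qquad∎$$

## B Proof of Lemma 4

By (1), $d_{i,t}\le K^{1/q}+2t+2\|M_t\|$. The nondecreasing sequence $s_t=(\mathbb E\|M_t\|^2)^{1/2}$ thus satisfies
$$s_n^2\le\sum_{t<n}\sum_i\mathbb Ed_{i,t}^q\lesssim n(n+s_n)^q.$$
This gives $s_n^2\lesssim n^{1+q}$ and $\mathbb Ed_{i,n}\lesssim n$.

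The rest is the usual potential argument (see Abernethy et al., 2015). Put $d_i=C(x)-x_i$ and
$$\Phi(x)=C(x)-\frac1{1-q}\sum_id_i^{1-q}.$$
Let $w_i=qd_i^{-1-q}$ and $w=\sum_iw_i$. Differentiating $\sum_id_i^{-q}=1$ gives $\partial_iC=w_i/w$. Hence $\partial_i\Phi=d_i^{-q}$ and
$$\partial_{ii}\Phi=\sum_{j\ne i}\frac{w_iw_j}w\le q\sum_{j\ne i}\max(d_i,d_j)^{-1-q}.$$

An update moves one coordinate $x_i$ by at most $d_i^q$, and each $d_k$ moves by no more than that. Along the update, the quantity $D=\max(d_i,d_j)$ therefore stays at least $\max(1,D-D^q)\gtrsim D$. By Taylor's formula,
$$\Phi(\tilde G_t)-\Phi(\tilde G_{t-1})-\langle p_t,\tilde g_t\rangle\lesssim\sum_{i\ne j}\frac{\tilde g_{i,t}^2}{\max(d_{i,t-1},d_{j,t-1})^{1+q}}.$$
Sum over $t$ and take expectations. We have $\mathbb E\langle p_t,\tilde g_t\rangle=\mathbb E\mu_{I_t,t}$, and for each $k$,
$$\mathbb E\Phi(\tilde G_n)\ge\sum_{t\le n}\mu_{k,t}-O(n^{1-q}).$$
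Finally, $\max_k\mathbb E\sum_t(\mu_{k,t}-\mu_{I_t,t})$ equals $R_n$ in the plain version and $2R_n$ in the centered one. ∎

## C Proof of Theorem 5

Fix $i\ne j$. Put $Z_t=\tilde G_{i,t}-\tilde G_{j,t}$ and $D_t=\max(d_{i,t-1},d_{j,t-1})$, so that $|Z_{t-1}|\le D_t$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, and let $V_t$ be the conditional variance of $Z_t-Z_{t-1}$.

We have $\tilde g_{i,t}\tilde g_{j,t}=0$, $\mu_{k,t}\ge0$ and $\mu_{k,t}^2\le p_{k,t}\mathbb E_t\tilde g_{k,t}^2$. Consequently
$$2D_t^q\ge V_t\ge(1-p_{i,t})\,\mathbb E_t\tilde g_{i,t}^2\ge D_t^{-q}\,\mathbb E_t\tilde g_{i,t}^2.$$
The contribution of the pair $(i,j)$ to (2) is thus at most
$$\sum_t\mathbb E\frac{V_t}{D_t}\le\sum_{r=2,4,8,\dots}\frac2r\sum_tu_t(r),\qquad u_t(r)=\mathbb E[V_t\mathbb 1_{D_t\le r}].\tag{4}$$

Mark an independent copy of the game by primes. Since the opponent is oblivious, $W=Z-Z'$ is a martingale, with conditional variances $V_t+V_t'$. On $\{D_t\le r,\ D_t'\le r\}$, both $|W_{t-1}|$ and $|W_t-W_{t-1}|$ are at most $2r$. The convex function $f(z)=\sqrt{r^2+z^2}$ has $f''\gtrsim1/r$ on $[-4r,4r]$. Therefore
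$$\mathbb Ef(W_t)-\mathbb Ef(W_{t-1})\gtrsim\frac{u_t(r)\,\mathbb P(D_t'\le r)}r\gtrsim\frac{u_t(r)^2}{r^{1+q}}.$$
By Lemma 4, the left sides sum to at most $\mathbb E|W_n|\lesssim n^{(1+q)/2}$. The Cauchy–Schwarz inequality yields
$$\sum_{t\le n}u_t(r)\lesssim r^{(1+q)/2}n^{(3+q)/4}.$$
Since $q<1$, the series over $r$ in (4) converges. ∎

## D Proof of Theorem 6

Let arm 1 be dominant, and put $S=n^{1/(2-q)}$. The sequence $A_{i,t}=\sum_{s\le t}(\mu_{1,s}-\mu_{i,s})$ is nondecreasing, with increments at most 2. Set
$$N_t=\max_j(M_{j,t}-A_{j,t})_+,\qquad y=S+\max_{t\le n}\mathbb EN_t,\qquad\sigma_{i,t}^2=\mathbb EM_{i,t}^2.$$

By (1), $d_{i,t}\le K^{1/q}+N_t+A_{i,t}+|M_{i,t}|$. Jensen's inequality and monotonicity in $t$ give $\sigma_{i,t}^2\lesssim n(y+A_{i,t}+\sigma_{i,t})^q$ for $t\le n$. If $\sigma_{i,t}\ge y+A_{i,t}$, this forces $\sigma_{i,t}\lesssim S$. In all cases,
$$\sigma_{i,t}^2\lesssim n(y+A_{i,t})^q.\tag{5}$$
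Using $ny^q\le y^2$, and treating $A_{j,t}\le y$ and $A_{j,t}>y$ separately, we get
$$\mathbb E(M_{j,t}-A_{j,t})_+\le\min\big(\sigma_{j,t},\sigma_{j,t}^2/A_{j,t}\big)\lesssim\sqrt{ny^q}.$$
Hence $y\lesssim S+\sqrt{ny^q}$, that is, $y\lesssim S$.

Now $d_{i,t}\ge A_{i,t}+M_{1,t}-M_{i,t}$. By (5) and Chebyshev's inequality, $\mathbb Ep_{i,t+1}\lesssim f(A_{i,t})$, where
$$f(A)=\min\big(1,\ A^{-q}+(S/A)^{2-q}\big).$$
As $f$ is nonincreasing and $2-q>1$,
$$R_n\lesssim\sum_i\sum_{t<n}(A_{i,t+1}-A_{i,t})f(A_{i,t})\le K\Big(2+\int_0^{2n}f\Big)\lesssim n^{1-q}+S.\qquad∎$$

## E Proof of Lemma 8

We use three classical facts.

- **Burkholder (1973).** For $p\ge2$, a martingale $N$ started at zero, with predictable quadratic variation $\langle N\rangle$, satisfies $\|\max|N|\|_p\le C_p(\|\langle N\rangle^{1/2}\|_p+\|\max|\Delta N|\|_p)$.
- **Esseen (1968).** For a real random variable $Y$ and $b>0$, $\sup_z\mathbb P(|Y-z|\le b)\lesssim b\int_{|\theta|\le1/b}|\mathbb Ee^{\mathrm i\theta Y}|\,d\theta$.
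- **Riesz kernels (Landkof, 1972).** Normalize $\nu(d\zeta)=c_q|\zeta|^{-1-q}d\zeta$ so that $|x|^q=\int(1-\cos\zeta x)\,\nu(d\zeta)$. For $0<a<1-q$ there is $c>0$ such that, for $\omega\ne0$,
$$\int(|\omega+\zeta|^{-a}-|\omega|^{-a})\,\nu(d\zeta)=-c|\omega|^{-a-q}.\tag{6}$$

The process $X$ is a Markov chain. Given $X_{t-1}=x$, its increment $\xi$ has a deterministic mean $\delta_t\in[-2,2]$ and second moment $1/p_{1,t}+1/p_{2,t}$. The leader has $d\in[1,2^{1/q}]$, and the other arm has $d$ larger by $|x|$. Hence
$$\operatorname{Var}\xi=|x|^q+O(1),\qquad1\le|\xi|\le2+|x|^q.\tag{7}$$
The second moment is continuous in $x$ and exceeds 4 for $x\ne0$. So we also have
$$\operatorname{Var}\xi\gtrsim1+|x|^q\quad\text{for }|x|\ge1/2.\tag{8}$$

**First step: Scales.** Fix $0<\eta\le(1-q)/8$, and put
$$a=1-q-\eta,\qquad\kappa=\min(q,(1-q)^2),\qquad S=n^{1/(2-q)},$$
$$\Lambda=n^\eta,\qquad\lambda=\Lambda^\eta,\qquad H=\lambda^\eta,\qquad L=\lambda^4,\qquad T=\Lambda^{20/(1-q)}.$$
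It suffices to prove the lemma for large $n$, with $n^{O(\eta)}$ in place of $n^\varepsilon$. At the cost of such a factor, we may assume $T^{4/\kappa}\le\rho\le S/(2\Lambda)$.

Let $z_s=-\sum_{s<t\le n}\delta_t$. Then $N_s=X_s-z_s$ is a martingale and $N_n=X_n$. For $r\in[\rho,S/2]$, let $\ell(r)$ be the largest integer in $[0,n]$ such that, with $s(r)=n-\ell(r)$,
$$\sum_{s(r)\le s<n}(r^q+|z_s|^q)\le r^2.\tag{9}$$
The length $\ell(r)$ is nondecreasing in $r$, and $\ell(r)\le r^{2-q}<n$. For $s\ge s(r)-1$ we have $|z_s|\lesssim r^{2-q}$, and so
$$r^q+|z_s|^q\lesssim r^{1-\kappa}.\tag{10}$$
By maximality, the sum in (9) is at least $r^2-O(r)$.

**Second step: Localization.** Condition on $N_{s(r)}=x$, and let $N^*=\max_{s(r)\le s\le n}|N_s-x|$. By (7), (9) and (10), both the square root of the quadratic variation and the largest increment over this period are $\lesssim r^{1-q}(r+|x|+N^*)^q$. Burkholder's inequality bounds $\|N^*\|_p$ by a constant times $r^{1-q}(r+|x|+\|N^*\|_p)^q$. Since $N^*$ is bounded and $q<1$, for each fixed $p\ge2$,
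$$\|N^*\|_p\lesssim r^{1-q}(r+|x|)^q.\tag{11}$$

Let $E_r=\{|N_{s(r)}|\le Hr\}$. Outside $E_r$, the event $|X_n|\le\rho$ requires $N^*\ge|x|/2$. Taking $p$ large gives
$$\mathbb P(\{|X_n|\le\rho\}\setminus E_r)\lesssim H^{-(1-q)p}\le1/n.\tag{12}$$

In the next four steps we condition on a history up to time $s(r)$ that lies in $E_r$. By (11), $\|N_s\|_2\lesssim Hr$ for $s(r)\le s\le n$.

**Third step: The characteristic function.** Put $\chi_s(\omega)=\mathbb Ee^{\mathrm i\omega X_s/r}$ and $f_s=|\chi_s|$. For $|\omega|\le T$, Taylor's formula and (7) give
$$e^{-\mathrm i\omega\delta_{s+1}/r}\chi_{s+1}(\omega)=\chi_s(\omega)-\frac{\omega^2}{2r^2}\mathbb E\big[|X_s|^qe^{\mathrm i\omega X_s/r}\big]+O(e_s),\tag{13}$$
where $e_s=H^2T^2r^{-2}+T^3r^{-3}\,\mathbb E(1+|X_s|^q)^2$.

By (10), $\mathbb E(1+|X_s|^q)^2\lesssim H^2r^{1-\kappa}(r^q+|z_s|^q)$. With (9) and $r^\kappa\ge T^4$, this yields
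$$\sum_{s(r)\le s<n}e_s\lesssim H^2T^3r^{-\kappa}\le\Lambda^{-3}.\tag{14}$$

**Fourth step: Short periods.** Suppose that $\ell(r)\le r^{2-q}/L$. Then
$$\sum_{s(r)\le s<s(r/\lambda)}|z_s|^q\ge r^2-O(r)-\frac{r^2}L-\frac{r^2}{\lambda^2}\ge\frac{r^2}2.$$
For $|\omega|\le\lambda$, replace $|X_s|^q$ by $|z_s|^q$ in (13). They differ by at most $|N_s|^q$, so the total added error is $\lesssim\lambda^2H/L\le1/\lambda$. By (10), the factors $1-\omega^2|z_s|^q/(2r^2)$ lie in $[0,1]$. Hence
$$f_{s(r/\lambda)}(\omega)\le e^{-\omega^2/4}+O(1/\lambda),$$
and Esseen's inequality gives
$$\mathbb P(E_{r/\lambda})\lesssim H/\lambda.\tag{15}$$

**Fifth step: A rough bound at high frequencies.** Let $X'$ be an independent continuation from time $s(r)$, so that $W=X-X'$ is a martingale started at zero. Put $b=r/T\ge1$ and $\beta_s=\mathbb Ee^{-|W_s|/b}$. Define $\varphi$ by
$$\varphi''(z)=(1+|z|)^{-q}e^{-|z|/(2b)},\qquad\varphi(0)=\varphi'(0)=0.$$
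Then $\varphi(z)\lesssim b^{1-q}|z|$.

Let $v=1+|X_s|^q+|X_s'|^q$ and $m=(1+|W_s|)^q\le v$. The next increment $\Delta$ of $W$ satisfies $|\Delta|\lesssim v$. Within distance $m$ of $W_s$ we have $\varphi''\gtrsim m^{-1}e^{-|W_s|/b}$. The first-order Taylor remainder of $\varphi$ is therefore
$$\gtrsim|\Delta|\min(|\Delta|,m)\,m^{-1}e^{-|W_s|/b}\gtrsim\frac{\Delta^2}v\,e^{-|W_s|/b}.$$
By (8), the conditional mean of $\Delta^2$ is $\gtrsim v$ unless $|X_s|$ and $|X_s'|$ are both below $1/2$. By (7), each such exceptional time is followed by a time with $|X|\ge1/2$ and $|W|=O(1)$. Summing over $s$, we obtain
$$\sum_{s(r)\le s<n}\beta_s\lesssim1+\mathbb E\varphi(W_n)\lesssim Hr^{2-q}T^{q-1}.\tag{16}$$

We have $f_s(\omega)^2=\mathbb Ee^{\mathrm i\omega W_s/r}$. Integrating against a Cauchy density of scale $U\ge T$ gives $\int_{-U}^Uf_s^2\le2\pi U\beta_s$. By the Cauchy–Schwarz inequality and a sum over $U=T,2T,4T,\dots$,
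$$\int f_s(\omega)(1+|\omega|/T)^{-1-q}\,d\omega\lesssim T\sqrt{\beta_s}.\tag{17}$$

**Sixth step: Long periods.** Suppose that $\ell(r)>r^{2-q}/L$. Put $\tau=r^{q-2}$ and $s'=s(r/\Lambda)$. Then $1/(2L)\le\tau(s'-s(r))\le1$. Define the symmetric operator
$$\mathcal Lf(\omega)=\int_{|\zeta|\ge1/r}\big(f(\omega+\zeta)-f(\omega)\big)\,\nu(d\zeta).$$

Insert the integral formula for $|X_s/r|^q$ into (13). The part $|\zeta|<1/r$ contributes $\lesssim\tau T^2r^{q-2}\,\mathbb E(X_s/r)^2\lesssim e_s$. So the right side of (13) equals $P\chi_s+O(e_s)$, where
$$P=I+\tfrac12\tau\omega^2\mathcal L.$$
The truncated measure has mass $O(r^q)$, and $\tau T^2r^q=o(1)$. Thus $Pf(\omega)$ is an average of values of $f$ whenever $|\omega|\le T$. Taking moduli eliminates the drift:
$$f_{s+1}\le Pf_s+O(e_s)\quad\text{on }[-T,T].\tag{18}$$

Let $h(\omega)=\min(1,(L/|\omega|)^a)$. On $[-L,L]$ the function $h$ is maximal, so $\mathcal Lh\le0$ there. For $|\omega|>L$, the truncation changes (6) by $O(|\omega|^{-a-1}r^{q-1})$, so $\mathcal Lh\le-c|\omega|^{-q}h$ for some $c>0$. It follows that $u_s=(f_s-h)_+$ also satisfies (18). Moreover $u_s$ vanishes on $[-L,L]$, where no error term is needed.

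We test this inequality against $g=(h-h(T))_+$. Write $g=h-h(T)+k$, where $k=(h(T)-h)_+$ is bounded by $h(T)$ and is $h(T)/T$-Lipschitz. Then $|\mathcal Lk|\lesssim h(T)T^{-q}$. For $|\omega|\ge2T$ we also have $\mathcal Lg\lesssim|\omega|^{-1-q}\int g\lesssim|\omega|^{-1-q}Th(T)$. Together these give, for $|\omega|>L$,
$$\mathcal Lg\le-cL^{2-q}\,\frac g{\omega^2}+O\big(h(T)T^{-q}(1+|\omega|/T)^{-1-q}\big).$$

Set $F_s=\int u_s\,g\,\omega^{-2}d\omega\le2/L$. By (18) for $u_s$, the symmetry of $\mathcal L$, and (17),
$$F_{s+1}\le F_s+\frac\tau2\int u_s\,\mathcal Lg+O(e_s)\le\big(1-\tfrac c2\tau L^{2-q}\big)F_s+O\big(\tau h(T)T^{1-q}\sqrt{\beta_s}+e_s\big).$$
By (16) and the Cauchy–Schwarz inequality, $\sum_s\tau\sqrt{\beta_s}\lesssim(HT^{q-1})^{1/2}$. Iterating up to $s'$ and using (14), we find
$$F_{s'}\lesssim e^{-cL^{1-q}/4}+LH\,T^{\eta-(1-q)/2}+\Lambda^{-3}\lesssim\Lambda^{-3}.$$
On $[-\Lambda,\Lambda]$ we have $g/\omega^2\ge1/(2\Lambda^3)$. Hence
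$$\int_{-\Lambda}^\Lambda f_{s'}\le\int_{-\Lambda}^\Lambda h+2\Lambda^3F_{s'}\lesssim L\Lambda^{1-a},$$
and Esseen's inequality gives
$$\mathbb P(E_{r/\Lambda})\lesssim HL\Lambda^{-a}.\tag{19}$$

**Seventh step: Chaining the scales.** Start from $r_0=S/2$. While $r_j\ge\Lambda\rho$, set $r_{j+1}=r_j/\lambda$ if the period of $r_j$ is short, and $r_{j+1}=r_j/\Lambda$ if it is long. This sequence is deterministic. It ends at some $r_J\in[\rho,\Lambda\rho)$, with $J\le\eta^{-2}$.

By (15) and (19), given any history in $E_{r_j}$, the event $E_{r_{j+1}}$ has probability $\lesssim(r_{j+1}/r_j)^{1-q-6\eta}$. Multiplying these bounds and adding (12) for each scale gives
$$\mathbb P(|X_n|\le\rho)\lesssim(\Lambda\rho/S)^{1-q-6\eta}+\frac1n\lesssim n^{O(\eta)}(\rho/S)^{1-q}.\qquad∎$$
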